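# A NEARLY LINEAR AVERAGE PIVOT BOUND FOR RANDOM-SIGN QUADRATIC PROGRAMS WITH INDEPENDENT CONSTRAINTS AND SMALL INTEGER MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze a randomized penalty method for strictly convex quadratic programs with $n$ variables and $m$ inequalities. It needs no feasible starting point, and each pivot changes its working set by one index. The data are fixed, and the direction of each inequality is chosen by a fair coin. Suppose that the Hessian and the constraint matrix have integer entries bounded by a polynomial in $N=m+n$. If, for a fixed $\varepsilon\in(0,\frac12]$, every $\lceil(\frac12+\varepsilon)m\rceil$ constraint gradients are linearly independent, then the expected number of pivots is $O(N\log^4N)$, however ill-conditioned the problem is. The classical bounds in this model are quadratic. Without any independence assumption we obtain $O(N^{9/8}\log^3N)$, after a further average over subproblems with a uniformly random number of the constraints.

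AMS Subject Classifications: 90C20, 90C49, 68Q25

Key Words: Quadratic programming, penalty function, sign-invariant model, average number of pivots

## SIGNIFICANCE AND EXPLANATION

Active set methods are often observed to need about as many steps as there are constraints. The classical average-case theory accounts for this once a suitable starting solution is given, but it charges a quadratic number of steps for finding one. We show that a penalty function nearly removes this difference for problems with small integer matrices and sufficiently independent constraints.

## 1. INTRODUCTION

For a vector of signs $s\in\{-1,1\}^m$, consider the problem

$$\min\ f(x)=\tfrac12x^TMx-c^Tx\qquad\text{s.t.}\quad s_j(a_j^Tx-b_j)\le0,\quad j=1,\dots,m.\tag{QP$_s$}$$

Here $M$ is a symmetric positive definite $n\times n$ matrix, the $a_j^T$ are the rows of an $m\times n$ matrix $A$, and $m\ge2$.

Han [8] argued that the search for a feasible starting point takes too large a share of the work in solving such a problem. He avoided it by treating the violated and tight constraints in the least-squares sense and searching on an exact penalty function in the 2-norm. He proved finite termination for regular problems, and he reported that on random problems the number of steps usually stayed below $m$. We ask whether a bound of about this order can be proved for a method of this kind.

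Complementary pivoting methods can take exponentially many steps [10], so we consider an average. In the *sign-invariant model*, the data $M,A,b,c$ are fixed and only $s$ is uniformly random. Adler [1] and Haimovich [7] showed that in this model the path of a parametric linear program has linear expected length. This presupposes a solution at one end of the path. For complete methods, Adler and Megiddo [3], Adler, Karp and Shamir [2] and Todd [12] proved quadratic bounds under nondegeneracy assumptions. Todd's work includes linear complementarity problems and is the closest to ours. We know of no published bound of smaller order in this model. The recent work on strongly polynomial linear programming [14] concerns the worst case and has much larger exponents.

Our bounds use one measure of the data. Let $G=AM^{-1}A^T$, let $G_J$ be its principal submatrix on an index set $J$, and put

$$\Delta:=\max_J\frac{\det(\mathrm{Id}+G)}{\det G_J},\qquad B:=m+\log\Delta .\tag{1.1}$$

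The maximum is over all sets of linearly independent rows of $A$, with $\det G_\emptyset=1$. If $M$ and $A$ have integer entries bounded by a polynomial in $N=m+n$, then $B=O(N\log N)$, even when the condition number of $G$ is exponential. We prove the following for all $b$ and $c$.

(i) If $0<\varepsilon\le\frac12$ and every $\lceil(\frac12+\varepsilon)m\rceil$ rows of $A$ are linearly independent, then the expected number of pivots is $O(\varepsilon^{-2}B\log^3B)$.

(ii) For arbitrary $A$, retain $k$ random constraints, with $k$ uniform on $\{0,\dots,m\}$. Then the expected number of pivots for the resulting problem is $O(m^{1/4}B^{7/8}\log^2B)$.

Statement (i) includes all problems with independent rows, for example those with one bound on each variable. All $2^m$ problems are then feasible, so the bound owes nothing to infeasible instances. Moreover, for generic $b$ each index set is then the optimal active set for exactly one $s$. Building this set from the empty set, one index at a time, takes at least $m/2$ steps on average. Thus, for small integer matrices with $n=O(m)$, statement (i) is optimal up to logarithmic factors.

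Our method follows minimizers of a penalty function and is not Han's line-search method. We count pivots in exact arithmetic. Locating a pivot requires ordering the real roots of univariate polynomials, which costs more than a simplex ratio test. Also, unlike the quadratic bounds, ours depend on the size of the entries.

The analysis starts from the counting idea of [1,7], which we use to express the number of pivots through lengths of curves on a sphere. An ill-conditioned matrix can have eigenvalues of many different magnitudes, and each magnitude might turn all the curves through a fixed angle. The main point is that, when the working set is random and has random density, one eigenvalue can turn a typical curve only slightly.

Section 2 defines the method and Section 3 develops the basic estimates. Statements (i) and (ii) are proved in Section 4. Section 5 treats integer data and linear programs.

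## 2. THE METHOD

For a set $C$ of constraints and numbers $d_j>0$, consider

$$\min_x\ f(x)+\sum_{j\in C}\frac{\big(s_j(a_j^Tx-b_j)\big)_+^2}{2d_j}.\tag{2.1}$$

Suppose that all $d_j$ equal $\delta$ and that the minimizer has a nonzero vector of violations. Then it also minimizes Han's exact penalty function, with parameter equal to the 2-norm of that vector divided by $\delta$.

For $J\subseteq C$, let $x_J$ minimize $f(x)+\sum_{j\in J}(a_j^Tx-b_j)^2/(2d_j)$. For $i\in C\setminus J$, define the *test*

$$T(i,J):=a_i^Tx_J-b_i .$$

The tests do not depend on $s$. We call a working set $I\subseteq C$ *correct* for $s$ if

$$s_iT(i,I\setminus\{i\})\ge0\quad(i\in I),\qquad s_iT(i,I)\le0\quad(i\in C\setminus I).\tag{2.2}$$

As the data vary, a *pivot* adds $i$ to $I$, or deletes it, when the $i$-th test in (2.2) changes sign. As in [8], $x^{(I)}$ denotes the minimizer of $f$ over the least-squares solutions of $A_Ix=b_I$.

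For the given $b,c$, with all $d_j=\delta$, each test is a rational function of $\delta$. We fix $\delta_0\in(0,1]$ below all positive zeros of those tests that do not vanish identically. This number is independent of $s$, and our bounds do not depend on it. For rational data, standard root bounds supply such a number with polynomially many bits.

The method uses a partition of the constraints into batches, chosen independently of $s$.

1. Draw independent standard Gaussian vectors $\eta\in R^n$ and $\xi\in R^m$. Set $C=I=\emptyset$. Throughout Step 2, replace $c$ by $M^{1/2}\eta$ and $b_j$ by $-\sqrt{d_j}\,\xi_j$.

2. For each batch in turn, carry out the following *stage*. Add the batch to $C$, and add to $I$ those of its members with $s_j\xi_j>0$. Give the batch a common value $d_j=\delta$, and decrease $\delta$ from $\infty$ to $\delta_0$, pivoting as required. Earlier batches keep $d_j=\delta_0$.

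3. Move $(b,c)$ along a straight line from the artificial values to the given ones, pivoting as required.

4. Return $x^{(I)}$.

Each insertion at the start of a stage is also counted as a pivot. During a stage the tests are rational functions of $\sqrt\delta$ of degree $O(m)$, and the next pivot is found from the roots of at most $m$ of them. The perturbation in Step 1 has the form used for Gaussian sampling in [11].

We use two partitions. The *single-batch method* puts all constraints in one batch. For the *halving method*, let $\ell=\lceil\log_2m\rceil$, $p_0=0$ and $p_{\ell+1}=1$. Independently, draw

$$1-p_k\ \text{uniformly from}\ [2^{-k},\tfrac32\,2^{-k}],\qquad k=1,\dots,\ell,$$

and give each constraint an independent uniform label in $(0,1)$. Batch $k$ consists of the constraints with labels in $(p_{k-1},p_k]$.

## 3. BASIC PROPERTIES

A linear change of variables preserves $G$ and the tests, so in Sections 3 and 4 we take $M=\mathrm{Id}$. The constants implied by $O(\cdot)$ in these sections are absolute.

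Regard $R^n$ as a subspace of $R^{n+m}$, and let $e_1,\dots,e_m$ be the remaining unit vectors. Put

$$v_j:=a_j+\sqrt{d_j}\,e_j,\qquad \zeta:=(\eta,\xi).$$

Let $r(i,J)$ be the component of $v_i$ orthogonal to all $v_j$ with $j\in J$. The Gram matrix of the $v_j$ is $K=G+\mathrm{diag}(d_j)$. With $q=Ac-b$, the normal equations give $T(i,J)=q_i-K_{iJ}K_J^{-1}q_J$. In Step 2 we have $q_j=v_j^T\zeta$, and therefore

$$T(i,J)=r(i,J)^T\zeta .\tag{3.1}$$

**Lemma 3.1:** If $I$ is correct for $s$, then $x_I$ solves (2.1). If no test vanishes, correctness is a bijection between the subsets of $C$ and the sign vectors on $C$.

**Proof:** By the Sherman–Morrison formula, $a_i^Tx_{J\cup\{i\}}-b_i$ is a positive multiple of $T(i,J)$. Hence (2.2) implies that the gradient of (2.1) vanishes at $x_I$.

If no test vanishes, each $I$ is correct for exactly one $s$. It is then the set of constraints violated by the unique solution of (2.1), so different sets have different sign vectors. ∎

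**Theorem 3.2:** With probability one, for every $s$ the method stops after finitely many pivots. Its output solves (QP$_s$) whenever that problem is feasible, so an infeasible output proves infeasibility. For uniformly random $s$, the expected number of pivots is at most

$$m+\mathbb E\sum_{\text{stages}}\ \sum_{i\in C}\nu(i,J).\tag{3.2}$$

Here $J$ is a uniformly random subset of $C\setminus\{i\}$, and $\nu(i,J)$ is the number of zeros of $T(i,J)$ during the stage.

**Proof:** For fixed $I$, the vectors $r(i,I\setminus\{i\})$, $i\in C$, are linearly independent. Indeed, in a vanishing linear combination, the component along $e_i$ shows that the coefficient of each $i\notin I$ is zero. The inner product with $v_i$ then does the same for $i\in I$.

Thus, at each parameter value before the end of Step 3, the vectors $\zeta$ for which two given tests in (2.2) vanish form an affine space of codimension two. A smooth one-parameter family of such spaces has measure zero. Almost surely, therefore, no two tests of the same working set vanish together. Almost surely each test also has finitely many zeros and is nonzero at the end of each stage.

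As $\delta\to\infty$, the tests of earlier constraints tend to their previous values, and the test of a new constraint $j$ has the sign of $\xi_j$. So each stage starts with a correct set. When $T(i,J)=0$, we have $x_J=x_{J\cup\{i\}}$. A pivot therefore preserves the signs of the other tests, and the set remains correct. By continuity it is correct at the end of Step 3.

By the choice of $\delta_0$, the final set $I$ is correct for all $\delta\in(0,\delta_0]$. The corresponding points $x_I$ tend to $x^{(I)}$ as $\delta\to0$. Let $\theta(x)$ be half the sum of the squared violations. For every $x$,

$$\delta f(x_I)+\theta(x_I)\le\delta f(x)+\theta(x).$$

If $x$ is feasible, this gives $\theta(x^{(I)})=0$ and $f(x^{(I)})\le f(x)$.

It remains to count. By Lemma 3.1, a sign change of $T(i,J)$ causes a pivot for exactly two sign vectors on $C$, namely those whose working sets were $J$ and $J\cup\{i\}$. Dividing by $2^{|C|}$ gives the sum in (3.2).

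In Step 3 each test is affine and has a symmetrically distributed initial value, so it changes sign with probability at most $\frac12$. This step contributes at most $m/2$. The insertions contribute another $m/2$. ∎

We next estimate $\nu(i,J)$. Put $t=\log\delta$. Write $J=F\cup H$, where $F$ lies in earlier batches and $H$ lies in the current one. Project the $a_j$, $j\in H$, orthogonally to the fixed vectors $v_j$, $j\in F$. Let $S$ be the Gram matrix of these projections, and let $\lambda_k$ be its positive eigenvalues.

**Lemma 3.3:** There is a positive semidefinite matrix $W=W(F,H,t)$, independent of $i$, such that

$$\operatorname{tr}W=\sum_k\frac{\lambda_k\delta}{(\lambda_k+\delta)^2}\le\sum_ke^{-|t-\log\lambda_k|},\tag{3.3}$$

and such that, with $r=r(i,J)$ and $g=r^TWr/\|r\|^2$,

$$\mathbb E_\zeta\,\nu(i,J)\le\frac12+\frac1\pi\int_{\log\delta_0}^\infty\sqrt g\,dt\le\frac12+|H|.\tag{3.4}$$

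The numerator $r^TWr$ does not depend on $d_i$. The derivative $\mu=(\log\|r\|^2)'$ with respect to $t$ satisfies $0\le\mu\le1$ and $g\le\mu(1-\mu)$.

**Proof:** Diagonalize $S$. After projection, the span of the $v_j$, $j\in H$, has an orthogonal basis consisting of vectors $\sqrt{\lambda_k}\,u_k+\sqrt\delta\,\tilde u_k$ and of fixed vectors belonging to the zero eigenvalues. The $u_k$ and $\tilde u_k$ are fixed and orthonormal. The $\tilde u_k$ and the vectors belonging to zero eigenvalues lie in the span of the $e_j$, $j\in H$, and hence are orthogonal to $v_i$. Put

$$\beta_k=\frac{\lambda_k}{\lambda_k+\delta},\qquad \phi_k=\sqrt{1-\beta_k}\,u_k-\sqrt{\beta_k}\,\tilde u_k,\qquad W=\sum_k\beta_k(1-\beta_k)\phi_k\phi_k^T .$$

This gives (3.3). For a fixed vector $r_0$ and constants $\gamma_k$, we have the orthogonal decomposition

$$r=r_0+\sum_k\gamma_k\sqrt{1-\beta_k}\,\phi_k+\sqrt{d_i}\,e_i .$$

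Since $We_i=0$, the value $r^TWr$ does not depend on $d_i$.

Assign $\beta=0$ to the first term. Assign $\beta=1$ to the last term if $i$ is in the current batch, and $\beta=0$ otherwise. The squared norm of each nonzero term then has logarithmic derivative $\beta$. Give each term a probability proportional to its squared norm. The mean of $\beta$ is $\mu$, the mean of $\beta(1-\beta)$ is $g$, and

$$\mu(1-\mu)=\operatorname{Var}\beta+g .$$

We have $\beta_k'=-\beta_k(1-\beta_k)$ and $\|\phi_k'\|^2=\frac14\beta_k(1-\beta_k)$. The vectors $\phi_k'$ are orthogonal to each other and to all terms of $r$. Writing $\sigma=\sqrt{\mu(1-\mu)}$, we obtain

$$\big\|(r/\|r\|)'\big\|^2=\tfrac14(\operatorname{Var}\beta+g)=\tfrac14\sigma^2,\qquad \mu'=\operatorname{Var}\beta-g=\sigma^2-2g .$$

If $\sigma$ vanishes somewhere, then $r/\|r\|$ is constant. Otherwise $\sigma\ge\sqrt g$ gives

$$(2\arcsin\sqrt\mu)'=\sigma-2g/\sigma\ge\sigma-2\sqrt g .$$

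Hence the curve $r/\|r\|$ has length at most $\pi/2+\int\sqrt g\,dt$.

The expected number of zeros of the inner product of a smooth curve on the unit sphere with a standard Gaussian vector is the length of the curve divided by $\pi$ [5]. With (3.1), this proves the first inequality in (3.4). The second follows from $g\le\operatorname{tr}W$ and $\int_{-\infty}^\infty\sqrt{\beta_k(1-\beta_k)}\,dt=\pi$. ∎

The trivial bound $g\le\operatorname{tr}W$ loses a factor $m$ when it is summed over $i$. The next lemma largely removes this loss.

Consider at most $m$ vectors $v_j$ that are linearly independent modulo a subspace $V_0$. Give them independent uniform labels $\tau_j\in(0,1)$, and put

$$J(p)=\{j\mid\tau_j\le p\},\qquad J_i(p)=J(p)\setminus\{i\}.$$

Let $r_i(p)$ be the component of $v_i$ orthogonal to $V_0$ and to the $v_j$ with $j\in J_i(p)$. Let $\hat r_i=r_i/\|r_i\|$.

Fix a closed interval $P\subseteq[0,\frac12]$. The function $\lfloor\log\|r_i(p)\|^2\rfloor$ is nonincreasing. We call its intervals of constancy in $P$ the *epochs* of $i$. Let $y_i(p)$ be $1/m$ plus the distance from $p$ to the start of its epoch. Then

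$$\int_{\text{epoch}}\frac{dp}{y_i(p)}\le\log(1+m).\tag{3.5}$$

**Lemma 3.4:** For each index set $J$, let $W(J)$ be a positive semidefinite matrix of trace at most $m$. Then, for every $p\in P$,

$$\sum_i\mathbb E\big[y_i(p)\,\hat r_i(p)^TW(J_i(p))\,\hat r_i(p)\big]=O(\log^2B)\,\big(\mathbb E\operatorname{tr}W(J(p))+B^{-3}\big).$$

**Proof:** We use the matrix Chernoff inequality [13, Theorem 1.1] in the following form. Suppose that independent positive semidefinite matrices of order at most $m$ have norms at most $1/\kappa$, and that their sum has mean $\mathrm{Id}$. Then the sum is $\succeq\frac12\mathrm{Id}$ with probability at least $1-me^{-\kappa/8}$. Its application in (3.6) below is familiar from the analysis of column sampling [4,6].

Let $\kappa=\lceil64\log B\rceil$ and fix $0<h\le p$. Condition on $J(p-h)$. Each remaining index belongs to $J(p)$ independently, with probability $h'=h/(1-p+h)\ge h$. For these indices put

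$$Q_j=\hat r_j(p-h)\hat r_j(p-h)^T,\qquad Q=\sum_jQ_j,\qquad R=h'Q+\kappa\,\mathrm{Id}.$$

On the range of $Q$, apply the inequality to the matrices $1_{\{j\in J(p)\}}R^{-1/2}Q_jR^{-1/2}$ together with $\kappa$ copies of $R^{-1}$. With probability at least $1-B^{-7}$,

$$\sum_{j\in J(p)\setminus J(p-h)}Q_j+\kappa\,\mathrm{Id}\succeq\tfrac12(h'Q+\kappa\,\mathrm{Id}).$$

The sum on the left vanishes on the orthogonal complement of $V_0$ and the $v_j$, $j\in J(p)$. Compressing the inequality to that subspace gives

$$\sum_{i\notin J(p)}\frac{r_i(p)r_i(p)^T}{\|r_i(p-h)\|^2}\preceq\frac\kappa h\,\mathrm{Id}.\tag{3.6}$$

We use (3.6) for all $h\in\{1/m,2/m,4/m,\dots\}$ with $h\le p$. If $h<y_i(p)-1/m\le2h$, then $p-h$ and $p$ lie in the same epoch. Hence $\|r_i(p-h)\|^2\le e\|r_i(p)\|^2$, and also $y_i(p)\le3h$. The indices not covered by any $h$ have $y_i(p)\le2/m$. Therefore, with probability at least $1-B^{-6}$,

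$$\sum_{i\notin J(p)}y_i(p)\,\hat r_i(p)\hat r_i(p)^T\preceq O(\log^2B)\,\mathrm{Id}.$$

The left side is always $\preceq m\,\mathrm{Id}$. Take its trace inner product with $W(J(p))$, and then take expectations. The event $i\notin J(p)$ has probability at least $\frac12$ and is independent of $y_i(p)$, $r_i(p)$ and $J_i(p)$. The assertion follows. ∎

Finally, we need some bounds on determinants. For $i\notin J$ and $\delta\ge0$, put

$$Z_\delta(i,J):=\delta+\min_u\{\|a_i-A_J^Tu\|^2+\delta\|u\|^2\}.$$

This equals $\|r(i,J)\|^2$ when all $d_j=\delta$. It is nonincreasing in $J$. As functions of $\delta$, $Z_\delta-\delta$ is nondecreasing and $Z_\delta/\delta$ is nonincreasing. If $J$ is ordered and $J_{<j}$ is the set of predecessors of $j$, then

$$\prod_{j\in J}Z_\delta(j,J_{<j})=\det(G_J+\delta\,\mathrm{Id}).\tag{3.7}$$

**Lemma 3.5:**

(a) The positive eigenvalues of any $G_J$ lie in $[1/\Delta,\Delta]$ and satisfy $\sum|\log\lambda|\le2\log\Delta$.

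(b) If $J_i$ contains each $j\ne i$ independently with probability $p>0$, then $\sum_i\mathbb E\log Z_1(i,J_i)\le(\log\Delta)/p$.

(c) If $J$ is an ordered set of independent rows, then $\sum_{j\in J}\log\big(1+1/Z_0(j,J_{<j})\big)\le\log\Delta$.

**Proof:** (a) We have $\prod(1+\lambda)\le\det(\mathrm{Id}+G)\le\Delta$. Also $\prod\lambda\ge\det G_{J'}$ for a maximal independent subset $J'$ of $J$. Hence $\prod(1+1/\lambda)\le\Delta$, and both claims follow.

(b) Let $J$ contain each index independently with probability $p$. The sum in question is the derivative in $p$ of $\mathbb E\log\det(\mathrm{Id}+G_J)$. This derivative is nonincreasing, and its integral from $0$ to $p$ is at most $\log\Delta$.

(c) Use $1+Z_0\le Z_1$ and (3.7). ∎

## 4. EXPECTED NUMBER OF PIVOTS

Both theorems of this section have the same plan. For each fixed $t$, we represent the random set in (3.2) by labels, as in Lemma 3.4. We then bound the number of pivots by the geometric mean of two quantities. One is controlled by the eigenvalues $\lambda_k$, and the other by the number of epochs.

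Write $g_i$ for the function $g$ of Lemma 3.3 belonging to the index $i$. If all $\lambda_k$ lie in $[1/\Delta,\Delta]$, then (3.3) gives

$$\int_{|t|>B}\sqrt{g_i}\,dt\le4\sqrt m\,e^{-m/2}\le4,\qquad \int_{-\infty}^{\infty}(1+|t|)\operatorname{tr}W\,dt\le\sum_k(4+2|\log\lambda_k|).\tag{4.1}$$

For any indicators $\chi_i$, the Cauchy–Schwarz inequality gives

$$\sum_i\mathbb E\int_P\int_{-B}^B\chi_i\sqrt{g_i}\,dt\,dp\le\sqrt{XY},\tag{4.2}$$

where

$$X=\int_P\int_{-B}^B(1+|t|)\sum_i\mathbb E[\chi_iy_ig_i]\,dt\,dp,\qquad Y=\int_{-B}^B\sum_i\mathbb E\int_P\frac{\chi_i\,dp}{y_i}\,\frac{dt}{1+|t|}.$$

**Definition 4.1:** Let $0<\varepsilon\le\frac12$. The matrix $A$ is *$\varepsilon$-regular* if every $\lceil(\frac12+\varepsilon)m\rceil$ of its rows are linearly independent. An index set is *small* if it has at most $(1+\varepsilon)m/2$ elements.

**Lemma 4.2:** Let $A$ be $\varepsilon$-regular. Let $(i,J)$, with $i\notin J$, be a random pair whose law is invariant under permutations of the indices. Then

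$$\mathbb E\big[\log(1+1/Z_0(i,J));\ J\text{ small}\big]\le\frac{2\log\Delta}{\varepsilon m}.$$

**Proof:** Let $l_0=\lceil(\frac12+\varepsilon)m\rceil$. For $l<l_0$, let $\psi_l$ be the mean of the logarithm over all pairs with $|J|=l$. These numbers are nonnegative and nondecreasing. Lemma 3.5(c), applied to a random ordered set of $l_0$ rows, shows that their sum is at most $\log\Delta$. Thus $\psi_l\le(\log\Delta)/(l_0-l)$. For a small set, $l_0-l\ge\varepsilon m/2$. ∎

**Theorem 4.3:** Let $A$ be $\varepsilon$-regular and let $s$ be uniformly random. Then, for all $b$ and $c$, the halving method makes $O(\varepsilon^{-2}B\log^3B)$ pivots in expectation.

**Proof:** The last batch has expected size at most $\frac32$. By (3.4), its stage contributes $O(m)$ to (3.2). It suffices to show that each stage $k\le\ell$ contributes $O(\varepsilon^{-2}B\log^2B)$.

Put $w=2^{-k}$ and $\rho=(p_k-p_{k-1})/2$. Given $p_{k-1}$ and $p_k$, the indices $j\ne i$ are placed independently, in $F$ with probability $p_{k-1}/2$ and in $H$ with probability $\rho$. By Hoeffding's inequality, $J=F\cup H$ fails to be small with probability at most $e^{-\varepsilon^2m/2}$. By (3.4), such sets contribute

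$$O(m^2e^{-\varepsilon^2m/2})=O(\varepsilon^{-2}m).$$

Let $\chi_i$ indicate that $J$ is small. In that case $G_J$ is nonsingular. For $\|u\|=1$, the value

$$u^TSu=\min_{u'}\{\|A_H^Tu-A_F^Tu'\|^2+\delta_0\|u'\|^2\}$$

lies between the extreme eigenvalues of $G_J$. Hence (4.1) applies, by Lemma 3.5(a).

*Representation by labels.* If $k=1$, then $F$ is empty. In Lemma 3.4 we take $V_0=\{0\}$, all $d_j=\delta$, and $H=J_i(p)$. Here $p=p_1/2$ is uniform on $P=[\frac18,\frac14]$.

If $k\ge2$, we compute $g_i$ with $d_i=\delta_0$, even when $i$ is in the current batch. For $\delta\ge\delta_0$ this can only increase $g_i$, because the numerator is unchanged and the denominator does not increase. We then extend the integral in (3.4) to all $t$.

For these stages we draw $H$ first and let $V_0$ be the span of its vectors $v_j$. The other vectors have $d_j=\delta_0$ and receive labels. Then $F=J_i(p)$, where $p=p_{k-1}/(2-2\rho)$. The pair $(p,\rho)$ has density at most $8/w^2$, and $\rho\le w$. For each $\rho$, the parameter $p$ ranges over an interval $P\subseteq[\frac18,\frac12]$ of length at most $w$.

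In both cases, (3.4), (4.1) and (4.2) show that the small sets contribute

$$O\big(m+w^{-1}\sqrt{XY}\big),\tag{4.3}$$

where for $k\ge2$ we take the supremum over $\rho$.

*The estimate of $X$.* Apply Lemma 3.4 with $W$ replaced by zero when $F\cup H$ is not small. For $k\ge2$, we draw $H$ from all $m$ indices, apply the lemma conditionally on $H$, and average. The sum in the lemma then runs over $i\notin H$, which costs only a factor $1/(1-\rho)\le2$. By (4.1),

$$X=O(\log^2B)\int_P\Big(B^{-1}+\mathbb E\Big[\sum_\lambda(1+|\log\lambda|);\ F\cup H\text{ small}\Big]\Big)dp,$$

where $\lambda$ runs over the eigenvalues of $S$.

For $k=1$ the expectation is $O(B)$, by Lemma 3.5(a). For $k\ge2$, Hadamard's inequality gives

$$\sum_\lambda|\log\lambda|\le\log\det(\mathrm{Id}+S)+\log\det(\mathrm{Id}+S^{-1})\le\sum_{j\in H}\big[\log(1+S_{jj})+\log(1+(S^{-1})_{jj})\big].$$

From the formula for $u^TSu$ and from $\delta_0\le1$,

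$$1+S_{jj}\le Z_1(j,F),\qquad (S^{-1})_{jj}\le1/Z_0\big(j,(F\cup H)\setminus\{j\}\big).$$

Each $j$ belongs to $H$ with probability $\rho\le w$, independently of the other indices. Each other index belongs to $F$ with probability at least $\frac18$. By Lemmas 3.5(b) and 4.2, the expectation is $O(wB/\varepsilon)$. Since $w\ge1/(2m)$, in both cases

$$X=O(\varepsilon^{-1}w^2B\log^2B).\tag{4.4}$$

*The estimate of $Y$.* Fix $i$ and $t$. The set $F\cup H$ grows with $p\in P$. Let $J^+$ be its last small value, or the empty set if it has none. Let $J^-$ be the value of $J_i(p)$ at the left end of $P$.

If $k\ge2$ or $\delta\le1$, then wherever $\chi_i=1$,

$$Z_0(i,J^+)\le\|r_i(p)\|^2\le Z_1(i,J^-).$$

If $k=1$ and $\delta>1$, then instead

$$\delta\le\|r_i(p)\|^2\le\delta Z_1(i,J^-).$$

So the number of epochs containing a point with $\chi_i=1$ is at most

$$2+\log Z_1(i,J^-)+\log\big(1+1/Z_0(i,J^+)\big).$$

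The set $J^-$ contains each $j\ne i$ independently, with a common probability of at least $\frac18$. For uniform $i$, the law of $(i,J^+)$ is invariant under permutations. By Lemmas 3.5(b) and 4.2, the expected number of these epochs, summed over $i$, is $O(B/\varepsilon)$. With (3.5), this gives

$$Y=O(\varepsilon^{-1}B\log^2B).\tag{4.5}$$

By (4.4) and (4.5), the quantity (4.3) is $O(\varepsilon^{-1}B\log^2B)$, as required. ∎

For an arbitrary matrix, a row may fall into the span of the working set, and it can then have very many epochs. We treat such cases by a second estimate.

**Theorem 4.4:** Let $A,b,c$ be arbitrary. Let $E_k$ be the expected number of pivots of the single-batch method on a uniformly random set of $k$ of the constraints, with uniformly random signs. Then

$$\frac1{m+1}\sum_{k=0}^mE_k=O(m^{1/4}B^{7/8}\log^2B).$$

**Proof:** A uniformly random $k$ is obtained by choosing $p$ uniformly from $P=[0,\frac12]$ and retaining each constraint with probability $2p$. In Lemma 3.4, take $V_0=\{0\}$, all $d_j=\delta$, and $J=H=J_i(p)$. By (3.2) and (3.4), it suffices to bound

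$$\sum_i\mathbb E\int_P\int_{-\infty}^\infty\sqrt{g_i}\,dt\,dp .\tag{4.6}$$

Define

$$z(i,J)=\begin{cases}1+\log Z_1(i,J)+\log\big(1+1/Z_0(i,J)\big)&\text{if }Z_0(i,J)>0,\\[2pt] 1+\log\lim_{\delta\to0}\big(Z_\delta(i,J)/\delta\big)&\text{if }Z_0(i,J)=0.\end{cases}$$

Order all $m$ rows in any way, and sum $z$ over the pairs consisting of a row and its set of predecessors. The rows with $Z_0>0$ form a basis $J'$ of the row space. By (3.7) and Lemma 3.5(c), their logarithmic terms total at most $2\log\Delta$.

For the other rows, let $\delta\to0$ in (3.7). The product of their limits equals the product of the positive eigenvalues of $G$ divided by $\det G_{J'}$, which is at most $\Delta$. Hence the sum of $z$ is at most $3B$. Ordering the rows by their labels, we obtain

$$\sum_i\mathbb E\int_0^1z(i,J_i(p))\,dp=\mathbb E\sum_iz(i,J_i(\tau_i))\le3B.\tag{4.7}$$

Let $L\ge1$. We split (4.6) according to whether $z\le L$.

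First let $\chi_i$ indicate that $z\le L$. By the monotonicity properties of $Z_\delta$, the value $\log Z_\delta$ then lies in $[-L,L]\cup[t,t+L]$. For each $i$ and $t$, only $O(L)$ epochs are therefore involved, and $Y=O(mL\log^2B)$. Lemmas 3.4 and 3.5(a), with (4.1), give $X=O(B\log^2B)$. This part of (4.6) is thus

$$O\big(m+\sqrt{mBL}\,\log^2B\big).\tag{4.8}$$

For the other part we use $g\le\min(\mu,1-\mu)$, where $\mu=(\log Z_\delta)'$. If $Z_0>0$, then

$$\int_{-\infty}^0\mu\,dt=\log(Z_1/Z_0),\qquad\int_0^\infty(1-\mu)\,dt=\log Z_1 .$$

If $Z_0=0$, then $\int_{-\infty}^\infty(1-\mu)\,dt=z-1$. In either case $\int g\,dt\le2z$.

Since $\sum_k|\log\lambda_k|\le2B$, the numbers $\log\lambda_k$ have only $O(\sqrt B)$ different integer parts. The set of $t$ within distance $2\log m$ of one of them therefore has measure $O(\sqrt B\log m)$. By (3.3), the integral of $\sqrt g$ outside this set is at most $4$. The Cauchy–Schwarz inequality on the set gives

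$$\int\sqrt g\,dt=O\big(1+B^{1/4}\sqrt{z\log m}\big).$$

When $z>L$ we have $\sqrt z\le z/\sqrt L$. By (4.7), this part of (4.6) is

$$O\big(m+B^{5/4}\sqrt{(\log m)/L}\big).\tag{4.9}$$

The theorem follows from (4.8) and (4.9) with $L=B^{3/4}m^{-1/2}$. ∎

## 5. INTEGER DATA

We return to the original coordinates. Let $M$ and $A$ have integer entries of modulus at most $U$. For a set $J$ of independent rows,

$$\det M\cdot\det G_J=\left|\det\begin{pmatrix}M&A_J^T\\A_J&0\end{pmatrix}\right|\ge1 .$$

Also $\det M\cdot\det(\mathrm{Id}+G)=\det(M+A^TA)$. By Hadamard's inequality,

$$\Delta\le\det(M+A^TA)\le(2mU^2)^n .$$

Theorems 4.3 and 4.4 now give the following result.

**Corollary 5.1:** Let $M$ and $A$ have integer entries bounded by a fixed polynomial in $N=m+n$. Let $b,c$ be arbitrary and let $s$ be uniformly random.

(a) If $A$ is $\varepsilon$-regular for a fixed $\varepsilon$, in particular if its rows are independent, then the halving method makes $O(N\log^4N)$ pivots in expectation.

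(b) For any such $A$, regular or not, the mean of $E_0,\dots,E_m$ is $O(N^{9/8}\log^3N)$.

For example, let $A=\mathrm{Id}$ and $M=R^TR$, where $R$ is bidiagonal with diagonal entries $1$ and superdiagonal entries $2$. Part (a) applies, although the condition number of $M$ is at least $4^{n-1}$. By conditioning on the data, part (b) also applies to constraints $(a_j,b_j)$ drawn independently from any distribution that is symmetric under negation and has polynomially bounded integer $a_j$.

Because the bounds do not depend on $c$, they extend to linear programs.

**Corollary 5.2:** Let $A$ have integer entries bounded by a fixed polynomial in $N$, and let every $\min(m,n)$ of its rows be independent. Let $b,c$ be rational, and suppose that $|m-2n|\ge\varepsilon m$ for a fixed $\varepsilon\in(0,1]$. Consider the problem of maximizing $c^Tx$ under the constraints of (QP$_s$), with $s$ uniformly random. One can compute its optimal value, or establish that it has no optimal solution, with $O(N\log^4N)$ pivots in expectation.

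**Proof:** Consider the objective $\frac12\|x\|^2-\gamma c^Tx$. If the linear program has an optimal solution, then for all large $\gamma$ the constrained minimizer of this objective is such a solution [9]. If the linear program is feasible and unbounded, then $c^Tx$ at the minimizer tends to infinity with $\gamma$. Hence one large $\gamma$, fixed in advance from the size of the data, distinguishes these cases for all $s$.

If $m\le2n-\varepsilon m$, then $A$ is $(\varepsilon/2)$-regular and Corollary 5.1(a) applies.

If $m\ge2n+\varepsilon m$, we apply the same reduction to the dual problem

$$\min\ b^Tu\qquad\text{s.t.}\quad A^Tu=c,\quad s_ju_j\ge0\quad(j=1,\dots,m).$$

In orthonormal coordinates on the affine space $A^Tu=c$, its Gram matrix is $G=\mathrm{Id}-A(A^TA)^{-1}A^T$. If $\bar J$ is the complement of $J$, then

$$\det G_J=\det(A_{\bar J}^TA_{\bar J})/\det(A^TA).$$

So every $m-n$ dual constraints are independent, and the dual problem is $(\varepsilon/2)$-regular. Moreover $\Delta\le2^m\det(A^TA)$, so that $B=O(N\log N)$. Theorem 4.3 completes the proof. ∎

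We have not proved a nearly linear bound for matrices in general position with $m$ close to $2n$, or for arbitrary dependent rows. We also do not know whether the dependence on the size of the entries can be removed.
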